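# Task Dispatch without Partial-Task Profit: The Optimal Competitive Ratio for Large Servers that May Repack

Claude

*Autonomous unpublished manuscript*

***Abstract*—Tasks arrive online at heterogeneous cloud servers, each having at least $P$ identical processors with a hard load limit. A task earns profit proportional to its server-dependent processing time, but only if it fits entirely on one processor. Acceptance and the choice of server are irrevocable. The task sequence is arbitrary, and tasks need not be small. When a server may repack its accepted tasks among its own processors, we show that the optimal competitive ratio tends, as $P$ grows, to the root $c\approx0.4851$ of $\ln\frac1{1-c}+c\ln2=1$. We give a deterministic $(c-10/P)$-competitive algorithm for any number of servers and $P\ge15$. The matching upper bound, valid for randomized algorithms, follows from a theorem of Ma and Simchi-Levi. When no task may ever be moved and $P\ge 8$, a second deterministic algorithm achieves $c'-4/P$, where $c'=1-2e^{-4/3}\approx0.4728$.**

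## I. Introduction

A cloud service provider must decide where to run each task before it sees later ones. Sundar and Liang [1] model this as profit maximization over heterogeneous processors with load constraints. Their performance bound, for the training-based algorithm TDOT, requires that a partially completed task earn partial profit. For systems that pay only for completed tasks they propose a variant, TDOT-G, which is evaluated by simulation and has no performance bound.

The two payment rules lead to different problems. With partial profit, a processor is a budget, and the problem is AdWords [2]. Without it, a processor is a bin. The provider must then hedge both against choosing the wrong server and against accepting tasks that pack badly with future ones. Each risk is understood separately. The optimal competitive ratio is $1-1/e$ for many servers with vanishingly small tasks [2], and it tends to $1/(1+\ln2)$ for one large server with arbitrary tasks [6], [7].

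We ask what can be guaranteed when both risks are present. We consider servers that differ arbitrarily from one another, each consisting of at least $P$ identical processors. Our contributions are as follows:

- We propose Task Dispatch through Frontier Pricing (TDFP). If tasks may be repacked within a server and $P\ge15$, it earns at least $c-10/P$ times the offline optimum, where $c\approx0.4851$ (Theorem 1). It uses no training and no knowledge of the number of tasks. At most $2/\epsilon$ repackings per server suffice for the ratio $(1-\epsilon)c-11/P$ when $(1-\epsilon)P>16$ (Corollary 1).
- For systems that never move a task, we propose TDFP with Immediate placement (TDFP-I). For $P\ge8$ its ratio is at least $0.4728-4/P$ (Theorem 2).
- We deduce from [8] that no randomized algorithm exceeds $c$ in either model (Theorem 3). Hence TDFP is asymptotically optimal, and TDFP-I is asymptotically within $0.013$ of optimal.

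The upper bound uses only tasks that occupy more than half of a processor. Thus, for large servers that may repack, adding tasks of all other sizes does not lower the competitive ratio.

## II. Related Work

AdWords was introduced by Mehta et al. [2] and given a primal-dual analysis by Buchbinder et al. [3]. Devanur and Hayes [4] obtain near-optimal profit by training when tasks are small and arrive in random order. Their approach underlies [1].

Ma, Simchi-Levi, and Zhao [5] study arbitrary task sizes without partial profit when all processors may differ, which is the case $P=1$. They obtain a randomized ratio of $1/4$ and an upper bound of $0.461$. Their $1/4$ is the best published guarantee we know that covers our model. For large $P$, both of our deterministic algorithms exceed even their upper bound for $P=1$.

For a single server, Cygan et al. [6] prove the upper bound $1/(1+\ln2)\approx0.59$. Bienkowski et al. [7] match it up to $O(1/P)$, without repacking, using a rising size threshold for large tasks. For divisible allocations, Lin et al. [9] pass from a single-inventory ratio $\alpha$ to a multi-inventory ratio $1-e^{-\alpha}$. Even if that formula carried over to packing, it would give only $0.446$.

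If every task occupies more than half of a processor, our problem is the multi-price online matching problem solved by Ma and Simchi-Levi [8]. The constant $c$ is their constant for prices in $[1/2,1]$. In their model every sale consumes one unit of inventory, so no packing arises.

Our accounting in Lemma 1 follows the primal-dual method of [3], [8], and our frontier extends the rising threshold of [7]. We count processors with weighting functions, a classical bin-packing technique [10]–[12]. The new ingredient is a rule for raising prices that controls a continuum of weighting functions simultaneously, with no loss in the constant.

## III. System Model and Problem Statement

### A. Cloud Processors and Online Task Arrival

There are $K$ servers. Server $k$ has $P_k\ge P$ identical processors, each with load limit $L_k$ and profit $p_k>0$ per unit time. This is the model of [1], with processor-dependent load limits, in which every type of processor has at least $P$ copies.

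Task $j$ reveals its processing times $t_{jk}>0$ on arrival. Its *size* on server $k$ is $s_{jk}=t_{jk}/L_k$. A set of tasks fits on a processor if their sizes sum to at most 1. In particular, $s_{jk}>1$ means that server $k$ cannot run the task. The task sequence is finite and otherwise arbitrary.

TABLE I: Notations

| Notation | Description |
|---|---|
| $s_{jk}$ | size of task $j$ on server $k$ |
| $v_k=p_kL_k$ | profit of a fully loaded processor of server $k$ |
| $\pi(s)$ | a server's current price for a task of size $s$ |
| $\Phi$ | a server's current balance |
| $c$, $\kappa$ | the constant in (1), and $\kappa=1-c$ |
| $x^+$ | $\max\{x,0\}$ |

### B. Profit Maximization

On arrival, task $j$ is irrevocably rejected or dispatched to one server $k$, where it earns $v_ks_{jk}$. Every accepted task must be completed. We consider two placement models.

- *Repacking:* at all times, the tasks dispatched to a server must admit a packing into its processors. The packing may change.
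- *Immediate placement:* each accepted task is also assigned irrevocably to a processor.

Let OPT be the maximum offline profit from fully completed tasks. It is the same in both models. An algorithm is *$r$-competitive* if its expected profit is at least $r\cdot\mathrm{OPT}$ on every instance.

Define $c\in(0,1)$ by
$$\ln\frac1{1-c}+c\ln2=1. \tag{1}$$
The left side is increasing, and $0.485<c<0.486$.

**Remark 1.** *Our benchmark is the optimum of the integer program in [1], rather than its linear relaxation. The repacking model also covers a server that queues its tasks and assigns them to processors at the end of the interval.*

## IV. Task Dispatch through Frontier Pricing

We first reduce the problem to the design of prices at a single server. We then define the prices and show that the tasks they admit can always be packed.

### A. Dispatch through Prices

Fix a target $\bar c\in(0,1)$. Each server maintains a price function $\pi$ on $(0,1]$ and a balance $\Phi\ge0$, both nondecreasing over time. A server is *open* while $\Phi<\bar c$. Among open servers with $s_{jk}\le1$, task $j$ goes to one that maximizes
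$$v_k\big(s_{jk}-\pi_k(s_{jk})\big), \tag{2}$$
provided this value is positive. Otherwise the task is rejected.

**Lemma 1.** *Let $\gamma\in(0,1]$ and $\eta\ge0$. Suppose that every server $k$ satisfies the following conditions.*

*(i) While it is open, any sizes with $\sum_is_i\le1$ satisfy*
$$\sum_i\big(\pi(s_i)-(1-\bar c)s_i\big)\le\Phi+\eta\sum_is_i .$$

*(ii) The prices quoted to its accepted tasks sum to at least $\gamma P_k\Phi_k$, where $\Phi_k$ is its final balance.*

*Then the accepted tasks have total profit at least $\gamma(\bar c-\eta)\mathrm{OPT}$.*

*Proof.* Let $\alpha_j$ be the winning value in (2), or 0 if task $j$ is rejected. By (ii), the profit is at least
$$\gamma\Big(\sum_j\alpha_j+\sum_kv_kP_k\Phi_k\Big).$$
Let $S$ be the set of tasks that the optimum places on one processor of server $k$. We claim that
$$\sum_{j\in S}\alpha_j+v_k\Phi_k\ge(\bar c-\eta)\,v_k\sum_{j\in S}s_{jk}.$$
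This is immediate if $\Phi_k\ge\bar c$. Otherwise the server was always open. Since prices only rise, $\alpha_j\ge v_k(s_{jk}-\pi_k(s_{jk}))$ for the final prices, and (i) gives the claim. Summing over all processors proves the lemma. $\square$

### B. Online Scheduling with Repacking

TDFP uses rule (2) with $\bar c=c$. Fix a server, and let $N=P_k-14$ and $\delta=1/N$. The server keeps four counters $a,y,b,z$, all initially zero. Its balance and its *frontier* are
$$\Phi=a+y+b+z,\qquad F=\frac12+\frac yc .$$

*1) Pricing:* The price is $\pi(s)=\kappa s+h(s)$. The surcharge $h$ and a nominal weight $\omega$ depend on the class of the task.

| Class | Size $s$ | Surcharge $h(s)$ | Weight $\omega(s)$ |
|---|---|---|---|
| large | $(1/2,1]$ | $a+\min\{y,\ c(s-\frac12)\}$ | $1$ |
| medium | $(1/3,1/2]$ | $b+\big(y-c(\frac12-s)\big)^+$ | $1/2$ |
| small | $(1/4,1/3]$ | $3bs$ | $4s/3$ |
| tiny | $(0,1/4]$ | $6zs$ | $4s/3$ |

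*2) Updating:* When the server accepts a task of size $s$, it computes the *yield* $q=\pi(s)/\omega(s)$. It then adds $\delta\pi(s)$ to one counter, chosen by the first applicable rule. All quantities are evaluated before the update.

- **Rule 1:** If the task is tiny and $2z<b$, add to $z$.
- **Rule 2:** If the task is not large, $q<F$, and $2b<a+y$, add to $b$.
- **Rule 3:** If $q\ge F$, and either $3y<a$ or $a\ge c/2$, add to $y$.
- **Rule 4:** Otherwise, add to $a$.

We call such an addition a *step*. An accepted task has $\pi(s)<s$, so its step is less than $\delta s$.

**Remark 2.** *A large task and a medium task that fit together share the counter $y$: their surcharges contain it at most once in total. Rule 3 lets the frontier advance well before $a$ reaches $c/2$. As a result, every task that raises $a$ does so at a sufficiently high yield, as Lemma 5 will show.*

### C. Performance Bound Analysis

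We first verify condition (i) of Lemma 1.

**Lemma 2.** *While the server is open,*
$$b+y\le\Phi/2+\delta, \tag{3}$$
*and any sizes with $\sum_is_i\le1$ satisfy $\sum_ih(s_i)\le\Phi+3\delta\sum_is_i$.*

*Proof.* The rules and the bound on the steps give
$$2z\le b+\delta/2,\qquad 2b\le a+y+\delta,\qquad 3y\le a+3\delta\ \text{ if }a<c/2 .$$
If $a\ge c/2$, then (3) follows from $\Phi<c$. Otherwise $b+y\le(a+3y+\delta)/2\le a+2\delta$, which also gives (3).

Next, $3b\le\Phi+\delta$ and $6z\le3b+3\delta/2$. For a medium size $s$, (3) and $\Phi<c$ give
$$b+y-c(\tfrac12-s)\le\Phi s+\delta .$$
Hence every non-large task has $h(s)\le(\Phi+3\delta)s$. This proves the claim for sets with no large task.

Now suppose the set has a large task of size $s$. The other tasks total less than $1/2$, so at most one of them is medium or small.

If one is medium, of size $\tau$, then $s-\frac12\le\frac12-\tau$, and so $h(s)+h(\tau)\le a+y+b$. The tiny tasks total less than $1/6$ and contribute at most $z$.

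Otherwise let $\tau\le1/3$ be the size of the small task, with $\tau=0$ if there is none. The large task contributes at most $a+y$, and the others contribute at most
$$3b\tau+6z(\tfrac13-\tau)+z\le b+z+\delta/2 .$$
Since $\sum_is_i>1/2$, the claim follows. $\square$

It remains to show that the accepted tasks fit. For $\sigma\in[1/3,1/2]$, define a weight $\omega_\sigma$ as follows:

- A large task weighs $1$ if $s\ge1-\sigma$, and $2/3$ otherwise.
- A medium task weighs $1/2$ if $s\ge\sigma$, and $0$ otherwise.
- A small task weighs $1/3$ if $\sigma=1/3$, and $0$ otherwise.
- A tiny task weighs $0$.

Also define $\omega_*(s)=\min\{\omega(s),4s/3\}$. All these weights are at most $\omega$.

**Lemma 3.** *If a set of tasks has total weight at most $W$ under $\omega_*$ and under every $\omega_\sigma$, then it can be packed into at most $W+3$ processors in polynomial time.*

*Proof.* Form the bipartite graph that joins a large task and a medium task when they fit together, and take a maximum matching. Give each large task a processor, shared with its matched task if it has one. Sort the unmatched medium tasks and pack consecutive pairs, leaving at most one unpaired. Then add the small tasks, followed by the tiny tasks, opening a processor only when a task fits nowhere.

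*Case 1: no small or tiny task opens a processor.* Let there be $n_L$ large tasks, $n_M$ medium tasks, and $\nu$ matched pairs. By König's theorem the graph has a vertex cover of size $\nu$. Let $\sigma$ be the smallest size of a medium task outside the cover, or $1/2$ if there is none.

The cover contains every medium task smaller than $\sigma$ and every large task smaller than $1-\sigma$. The total $\omega_\sigma$-weight is therefore at least $n_L+(n_M-\nu)/2$. The number of processors exceeds this quantity by at most $1/2$.

*Case 2: a small task opens the last processor.* At that moment every other processor has load above $2/3$ and holds no tiny task. Apart from the processor of the unpaired medium task, each one holds a large task above $2/3$, or a large task and another task, or two medium tasks, or three small tasks. In each case its $\omega_{1/3}$-weight is at least 1. So at most $W+2$ processors are used.

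*Case 3: a tiny task opens the last processor.* Every other processor has load above $3/4$. Its $\omega_*$-weight is at least 1 if all its tasks have $\omega_*(s)=4s/3$. The remaining tasks are large tasks above $3/4$, which weigh 1, and medium tasks above $3/8$, which weigh $1/2$.

Such a medium task reaches weight 1 together with a large task or another such medium task. Because the pairs are sorted, the only exceptions are one mixed pair and the unpaired medium task. Counting the last processor, at most $W+3$ are used. $\square$

To bound the weights, we convert sums over steps into integrals.

**Lemma 4.** *Let a counter start at 0 and increase by steps of at most $\delta$. Let $g$ be positive and nondecreasing on $[0,X]$. For any collection of its steps $x\to x+\Delta$ with $x\le X$,*
$$\sum\frac{\Delta}{g(x)}\le\int_0^X\frac{dx}{g(x)}+\frac{\delta}{g(0)} .$$

*Proof.* For $t\in[x,x+\Delta)$ we have $g((t-\delta)^+)\le g(x)$. These intervals are disjoint and lie in $[0,X+\delta]$. Integrate $1/g((t-\delta)^+)$ over that range. $\square$

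We record two consequences of the rules. First, a non-large task to which Rule 1 does not apply satisfies
$$\pi(s)\ge\kappa s+2b\,\omega(s),\qquad\text{and hence}\qquad q\ge\tfrac23\kappa+2b. \tag{4}$$
Second, if Rule 4 is used with $q\ge F$, then $a<c/2$ and $3y\ge a$. Therefore
$$q\ \ge\ \frac12+\frac a{3c}\ \ge\ \frac34\kappa+a. \tag{5}$$
The last inequality is linear in $a$, and it holds at $a=0$ and at $a=c/2$ because $c>1/3$.

The next lemma is the core of the analysis.

**Lemma 5.** *For every $\sigma\in[1/3,1/2]$, the accepted tasks have total $\omega_\sigma$-weight at most $N+11$.*

*Proof.* Put $f=1-\sigma$. Call an accepted task, and its step, *counted* if $\omega_\sigma(s)>0$. For such a task let $q_\sigma=\pi(s)/\omega_\sigma(s)\ge q$. If its step is $\Delta$, then $\delta\omega_\sigma(s)=\Delta/q_\sigma$. We bound the sum of $\Delta/q_\sigma$ for each counter. No counted step goes to $z$.

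*1) Steps of $a$:* Write $A=c/2-a$. We claim that every counted step of $a$ starts with $A>0$ and has
$$q_\sigma\ge g(a):=\max\{\kappa f+a,\ f-A/\kappa\}. \tag{6}$$
The price of a large task of size $s$ is
$$E(s)=\kappa s+c\min\{s,F\}-A=s-A-c(s-F)^+ .$$
This function is increasing on $[1/2,1]$. We use the following observation:
$$A>0\ \text{ and }\ E(f)\le q<F\quad\Longrightarrow\quad q\ge g(a). \tag{7}$$
Indeed, $q\ge E(f)\ge\kappa f+a$. The bound $q\ge f-A/\kappa$ is clear if $q\ge f$. If $q<f$, then $q<F$ gives $q\ge f-A-c(f-q)$, which rearranges to that bound.

Rule 4 can be reached in three ways.

(a) *The yield satisfies $q\ge F$.* Then $A>0$. By (5), $q\ge\kappa f+a$, and also $q\ge\frac23-\frac A{3c}\ge f-A/\kappa$.

(b) *The task is large and $q<F$.* Acceptance gives $q=E(s)<s$. Hence $\min\{s,F\}>E(s)\ge\min\{s,F\}-A$, so $A>0$. If $s\ge f$, then (7) applies. If $s<f$, then
$$q_\sigma\ge\tfrac32\big(\tfrac\kappa2+a\big)=\tfrac34-\tfrac32A .$$
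The first expression is at least $\kappa f+a$. The second is at least $f-A/\kappa$, since $\kappa<2/3$.

(c) *The task is not large, $q<F$, and $2b\ge a+y$.* By (4),
$$q\ge\tfrac23\kappa+a+y\ge E(f).$$
Also, $\Phi<c$ implies $a+y<2c/3$. If $a\ge c/2$, then $y<c/6$ and $q-F\ge\kappa(\frac16-\frac yc)>0$, a contradiction. So $A>0$, and (7) applies.

This proves (6). The two branches of $g$ meet at $a=\frac12-\kappa f\in[0,c/2]$, where both equal $1/2$. By Lemma 4 and $g(0)>1/4$, the steps of $a$ contribute at most
$$\ln\frac1{2\kappa f}+\kappa\ln(2f)+4\delta=\ln\frac1\kappa-c\ln(2f)+4\delta. \tag{8}$$

*2) Steps of $b$:* We claim that every counted step of $b$ starts with $b<c(1-2\sigma)$. For a small task, $\sigma=1/3$, and acceptance gives $3b<c$.

For a medium task of size $s\ge\sigma$, let $d=s-\pi(s)>0$. Then $d=c\min\{s,1-F\}-b$. Since $c<1/2$,
$$F>q=2s-2d\ge2\sigma-\frac dc\ge2\sigma-1+F+\frac bc ,$$
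which proves the claim.

In both cases $b\le c\sigma$, because $1-2\sigma\le\sigma$. Hence
$$q\ge2\kappa\sigma+2b\ge\sigma+b/c .$$
Let $cu$ be the value of $b$ just before its last counted step, with $u=0$ if there is none. Then $0\le u\le1-2\sigma$. By Lemma 4, the steps of $b$ contribute at most
$$c\ln\frac{\sigma+u}{\sigma}+3\delta. \tag{9}$$

*3) Steps of $y$:* These have $q\ge\frac12+\frac yc$. Just before its last accepted task, the server was open and had $b\ge cu$. By (3), every step of $y$ therefore starts at a value of at most $c/2-cu+\delta$. By Lemma 4, these steps contribute at most
$$c\ln\big(2(1-u)\big)+4\delta. \tag{10}$$

Adding (8)–(10) gives
$$\delta\sum\omega_\sigma(s)\le\ln\frac1\kappa+c\ln\frac{(1-u)(\sigma+u)}{\sigma(1-\sigma)}+11\delta .$$
The product $(1-u)(\sigma+u)$ is increasing for $u\le(1-\sigma)/2$, and $1-2\sigma\le(1-\sigma)/2$. At $u=1-2\sigma$ it equals $2\sigma(1-\sigma)$. By (1), the right side is thus at most $1+11\delta$. $\square$

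**Lemma 6.** *The accepted tasks have total $\omega_*$-weight at most $N+10$.*

*Proof.* Let $\theta=3\kappa/4$. We have $\kappa s/\omega_*(s)\ge\theta$ and $\omega_*\le\omega$. On steps of $a$, $b$, $z$, and $y$, the ratio $\pi(s)/\omega_*(s)$ is at least
$$\theta+a,\qquad\theta+2b,\qquad\theta+\tfrac92z,\qquad\tfrac12+\tfrac yc,$$
respectively. For $b$ this follows from (4), for $z$ from the price of a tiny task, and for $y$ from Rule 3. For $a$ it follows from $h(s)\ge a$ if the task is large, from (5) if $q\ge F$, and from (4) with $2b\ge a$ otherwise.

Let $\phi(t)=t-1-\ln t$. The inequality $\ln t\le t-1$, applied to $t=1.6(g_0+X/m)$, gives
$$\int_0^X\frac{dx}{g_0+x/m}\le1.6X+m\,\phi(1.6g_0).$$
Apply Lemma 4 to each counter, taking $X$ to be its value just before the last accepted task. These four values sum to less than $c$, and $3/\theta+2<10$. Thus
$$\delta\sum\omega_*(s)\le1.6c+\big(1+\tfrac12+\tfrac29\big)\phi(1.2\kappa)+c\,\phi(0.8)+10\delta .$$
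The first three terms are below $0.778$, $0.174$, and $0.012$, so their sum is below 1. $\square$

**Theorem 1.** *In the repacking model with $P\ge15$, TDFP is feasible and $(c-10/P)$-competitive, for any number of servers and any task sequence.*

*Proof.* By Lemmas 3, 5, and 6, after every arrival the tasks of server $k$ fit into $N+14=P_k$ processors. Their quoted prices sum to exactly $N\Phi$. By Lemma 2, we may apply Lemma 1 with $\gamma=(P-14)/P$ and $\eta=3/(P-14)$. The resulting ratio is $c-(14c+3)/P\ge c-10/P$. $\square$

Only a few repackings are needed to approach this ratio.

**Corollary 1.** *Let $\epsilon\in(0,1)$ and $(1-\epsilon)P>16$. There is a deterministic $((1-\epsilon)c-11/P)$-competitive algorithm that places each accepted task on a processor on arrival and repacks each server at most $2/\epsilon$ times in total.*

*Proof.* Reserve $B=2\lceil\epsilon P_k/2\rceil$ processors as a buffer, and run TDFP with $N=P_k-B-14\ge(1-\epsilon)P_k-16$. Fill the buffer by Next-Fit, moving to the next processor whenever a task does not fit on the current one. When the buffer runs out, repack all accepted tasks into the other $N+14$ processors.

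Two consecutive buffer processors hold load above 1. Each repacking is therefore preceded by new load above $B/2\ge\epsilon P_k/2$. The total load is at most $P_k$, which bounds the number of repackings. Lemma 1, with $\gamma=1-\epsilon-16/P$ and $\eta=3/(\gamma P)$, gives the ratio. $\square$

### D. Complexity Analysis

The controller stores four numbers per server and uses $O(K)$ arithmetic operations per task. It never solves a packing problem to decide on admission, because the prices guarantee feasibility. A packing can be computed in polynomial time by Lemma 3 whenever one is needed.

## V. Modified Algorithm Without Repacking

Lemma 3 may pair a medium task with a large task that arrives later. TDFP-I avoids such pairings and uses simpler prices. Let
$$\kappa'=2e^{-4/3},\qquad c'=1-\kappa',\qquad N=P_k-4 .$$
Each server keeps two rates $\mu\le\lambda\le1$ and a frontier $F$. Initially $\lambda=\mu=\kappa'$ and $F=1/2$. Its balance and prices are
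$$\Phi=\lambda F+\mu(1-F)-\kappa',\qquad
\pi(s)=\begin{cases}\mu s,&s\le1/2,\\ \lambda\min\{s,F\}+\mu(s-F)^+,&s>1/2.\end{cases}$$

- **Step 1:** Dispatch the task by rule (2) with $\bar c=c'$.
- **Step 2:** Put a large task on an empty processor. Put any other task on the earliest opened processor that holds a large task and has room. If there is none, the task *overflows*. Pack overflowing medium tasks two per processor, and pack the other overflowing tasks by Next-Fit on separate processors.
- **Step 3:** Evolve the state as in the table below for time $1/N$, stopping early if $\Phi$ reaches $c'$. Variables not shown stay constant.

| Task and state | Evolution | $\dot\Phi$ |
|---|---|---|
| not large, $\mu<\lambda$ | $\dot\mu=s\mu/(1-F)$ | $s\mu$ |
| not large, $\mu=\lambda$ | $\dot\lambda=\dot\mu=s\mu$ | $s\mu$ |
| large, $\lambda<1$ | $\dot\lambda=\lambda,\ \dot\mu=(2s-1)\mu$ | $\lambda/2+(s-\frac12)\mu$ |
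| large, $\lambda=1$ | $\dot F=F/(1-\mu)$ | $F$ |

Each update consists of at most two exponential pieces. The evolution preserves $\mu\le\lambda\le1$, and $F>1/2$ only if $\lambda=1$. While the server is open, $\mu<1$ and $F<1$.

**Lemma 7.** *TDFP-I uses at most $N+4$ processors of the server.*

*Proof.* Imagine that processors are unlimited. For accepted task $j$, take the smallest size of an overflowing task among $j$ and all later tasks, or $1/2$ if there is none. Let $\sigma_j$ be the larger of this number and $1/3$. Then $\beta_j=1/(4\sigma_j)$ lies in $[1/2,3/4]$ and is nonincreasing in $j$. Give task $j$, of size $s$, the weight
$$2\beta_js\quad\text{if }s\le\tfrac12,\qquad\qquad\min\{1,\ \tfrac32-2\beta_j(1-s)\}\quad\text{if }s>\tfrac12 .$$

*1) All but three processors have weight at least 1:* An overflowing medium task weighs at least $1/2$. Any other overflowing task weighs $3s/2$, and every Next-Fit processor except the last has load above $2/3$. This covers all but two of the overflow processors.

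Consider a large task $j$ of weight below 1, and put $r=1-s$. Then $\sigma_j<r<1/2$, so a later task of size below $r$ overflowed. Hence the processor of $j$ holds another task. The missing weight is at most
$$\tfrac32r-\tfrac12\le r-\tfrac14<\tfrac14 .$$
Every non-large task weighs at least its size. The missing weight is therefore supplied if the processor holds a non-large task above $1/4$, or if it ends with free space below $1/4$.

Otherwise it holds a tiny task and ends with free space at least $1/4$. There is at most one such processor, since a tiny task on the later of two would have fitted on the earlier one.

*2) The total weight is at most $N+1$:* Define
$$V_\beta=\Big(\frac32-\beta\Big)\ln\frac1\lambda+2\beta(1-F)\ln\frac1\mu+\int_F^1\Big(\frac1x-1+\ln x\Big)dx .$$
All three terms are nonnegative. Initially, for every $\beta$,
$$V_\beta=\tfrac32\ln\tfrac1{\kappa'}+\tfrac32\ln2-1=1 .$$
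Moreover, $V_\beta$ is nondecreasing in $\beta$, because either $\lambda=1$, or $F=1/2$ and $\mu\le\lambda$. So replacing $\beta_j$ by $\beta_{j+1}$ never increases it.

During the update for task $j$, take $\beta=\beta_j$. In the first three rows of the table, $-\dot V_\beta$ equals $2\beta s$, $\frac32s$, and $\frac32-2\beta(1-s)$, respectively. In the last row, $2\beta\ge1$ and $\ln(F/\mu)\ge1-\mu/F$ give
$$-\dot V_\beta\ge\frac F{1-\mu}\Big(\ln\frac F\mu+\frac1F-1\Big)\ge1 .$$
In every case the rate of decrease is at least the weight of the task. Tasks whose updates run for the full time $1/N$ therefore weigh at most $N$ in total. Only the last update can stop early, and its task weighs at most 1. $\square$

**Theorem 2.** *With immediate placement and $P\ge8$, TDFP-I is feasible and $(1-2e^{-4/3}-4/P)$-competitive, for any number of servers and any task sequence.*

*Proof.* Feasibility is Lemma 7. Consider the density equal to $\lambda$ on $[0,F]$ and $\mu$ on $(F,1]$. Lay out any set of tasks that fits along $[0,1]$, with its large task first. Each price is at most the integral of the density over the task's interval. The density is at least $\kappa'$ and has integral $\kappa'+\Phi$. Hence condition (i) of Lemma 1 holds with $\eta=0$.

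Let $\pi_j$ be the price quoted to accepted task $j$. Let $\Delta\lambda$, $\Delta\mu$, and $\Delta F$ be the changes during its update. An accepted large task has $s>F$ on arrival, so $\pi_j\ge\lambda F$ at that time. The table then shows that, throughout the update,
$$\dot\Phi\le\pi_j+\tfrac12\Delta\lambda+\tfrac12\Delta\mu+\Delta F .$$
Summing over the tasks gives, for the final state,
$$N\Phi\le\sum_j\pi_j+\Big(\frac{\lambda+\mu}2-\kappa'\Big)+\Big(F-\frac12\Big).$$
The first bracket is at most $\Phi$. If the second is positive, then $\lambda=1$ and $\Phi\ge c'F$, so it is at most $F/2\le2\Phi$. Thus $\sum_j\pi_j\ge(P_k-7)\Phi$. Lemma 1 gives the ratio $c'(1-7/P)\ge c'-4/P$. $\square$

## VI. Upper Bound

We use the following result of Ma and Simchi-Levi [8, Theorem 3]. Fix prices $0<r_1<\dots<r_m$ and an integer $P\ge1$. There are several items, each with $P$ units. Each arriving customer reveals, for each item, the highest of these prices that she will pay, if any. She may be sold one unit, irrevocably.

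Let $\rho$ be determined by the positive numbers $\alpha_1,\dots,\alpha_m$ that sum to 1 and satisfy
$$\rho=1-e^{-\alpha_1}=\frac{1-e^{-\alpha_i}}{1-r_{i-1}/r_i},\qquad i=2,\dots,m. \tag{11}$$
Then, when the number of items is unrestricted, no randomized online algorithm has a competitive ratio above $\rho$.

**Theorem 3.** *For every $P\ge1$, and with the number of servers unrestricted, no randomized algorithm has a competitive ratio above $c$, even with repacking.*

*Proof.* Take $r_i=2^{i/m-1}\in(1/2,1]$. Represent each item by a server with $P$ processors and $v_k=1$. Represent each customer by a task whose size on a server is the highest price she will pay for that item, or 2 if she will pay none.

No two tasks share a processor, so the two online problems coincide. By (11) and $-\ln(1-x)\ge x$,
$$1=\sum_i\alpha_i\ge\ln\frac1{1-\rho}+\rho\,(m-1)\big(1-2^{-1/m}\big).$$
As $m\to\infty$, the coefficient of $\rho$ tends to $\ln2$. By (1), $\limsup_m\rho\le c$. $\square$

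**Corollary 2.** *In the repacking model with $P\ge15$ and an unrestricted number of servers, the optimal deterministic and randomized competitive ratios both lie in $[c-10/P,\ c]$.*

## VII. Conclusion

We have determined the optimal competitive ratio for dispatching tasks of arbitrary size, without partial-task profit, to large heterogeneous servers that may repack. Its limit is $c\approx0.4851$, and it is approached by a deterministic pricing rule with four counters per server.

For immediate placement we have not determined the exact limit, but have shown that it lies between $0.4728$ and $0.4851$. Whether it equals $c$ remains open. Our algorithms rely on each server having many identical processors, and they give no guarantee when every processor is different.
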